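# The Panel Limiter: Bounding the Damage of Non-Myopic Attacks on Recommender Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Influence Limiter of Resnick and Sami bounds the harm that fake raters do to a recommender system, but it counts only the immediate effect of each fake rating. We remove this myopic restriction. For binary labels, any underlying recommender and any chosen $d>0$, we give a deterministic overlay whose total quadratic loss under attack by $n$ identities exceeds *its own loss without them* by at most $nd$. This holds on every sequence, with the labels and the other raters' ratings held fixed. The overlay discards at most $-\frac12\log(1-e^{-2d})$ units of information per rater, which is exactly optimal among guarantees that hold on every sequence. With $N$ raters it calls the recommender $2^N$ times per item. For fixed $d$, we show that every black-box overlay with these guarantees needs $\Omega(2^N/N)$ calls. A version with $O(N^k)$ calls keeps the full damage bound, but its information guarantee covers only groups of at most $k$ raters.

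**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Security, Theory

**Keywords:** Recommender systems, sybil attacks, non-myopic manipulation, mixability

## 1. INTRODUCTION

A recommender system interprets each rating in the light of the others. A fake rating can therefore do harm twice: when it moves a prediction, and again when it changes what the system makes of the genuine ratings that follow. An attacker who controls many identities, or *sybils*, can exploit either effect.

Resnick and Sami [10] showed how to control the first effect. Their Limited Damage theorem says that the prediction changes immediately following the ratings of $n$ sybils add at most $ne^{-\lambda}$ to the loss of a target user, where $\lambda$ is a parameter. They exclude the second effect by assumption, and leave such *non-myopic* attacks as an open problem.

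We present an algorithm, the Panel Limiter, that controls both. It keeps an account for each group of raters, or *panel*, and asks the recommender what it would predict from that panel's ratings alone. A panel's balance determines its weight in the final prediction. The combined prediction generally earns more than the panels earn separately, and all of this surplus goes into a *reserve* that backs the default prediction. With this rule, the presence of extra raters can never lower any balance.

The algorithm has three main properties, which we state here for binary labels and quadratic loss.

First, the bound $ne^{-\lambda}$ holds for the *true damage*: the loss in the attacked run minus the loss in a run with the sybils' ratings deleted. The sybils may collude, plan ahead and know the labels in advance.

Second, the information discarded is at most $\lambda/2$ per rater on every sequence, provided $\lambda\ge\log 2$. The bound in [10] is $2\lambda$ plus a term logarithmic in the number of items, and holds in expectation for an ideal recommender. We also show that our exact bound cannot be improved.

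Finally, the number of calls to the recommender is nearly optimal for a black-box method. That number is exponential, whereas the Influence Limiter uses linearly many calls. Capping the panel size gives polynomially many calls and the same damage bound, at the price of a weaker information guarantee.

Two examples show why a new algorithm is needed. One is *dilution*. If the recommender averages ratings, a sybil can enter the default value on every item before anyone else does. She never moves a prediction, so her myopic impact is zero, yet she halves the effect of the next rating. Against the Influence Limiter, her true damage grows linearly with the number of items.

The other concerns the obvious repair, which is to treat every panel as an expert and run a bounded-regret learning algorithm. The attacked system then does almost as well as the *recommender* on honest data. But the unattacked *system* may do far better than that, and an attacker can take the difference away. We show that a single identity can do linear damage to the standard algorithm of this kind.

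Section 1.1 reviews earlier work, and section 2 sets up the model. Section 3 gives the algorithm, and section 4 proves the damage bound. Section 5 determines the cost in information and in calls. Section 6 lists what remains open.

### 1.1 Related Work

Our starting point is [10]. In a sequel, Resnick and Sami [11] showed that holding $n$ sybils to damage $c$ forces an information loss of order $\log(n/c)$ per rater. We find the exact value for guarantees that hold on all sequences. Abernethy *et al.* [1] carry the budget-based damage bound over to exponential family markets, again for myopic impact.

Van Roy and Yan [13] are closest to us in comparing a system with and without an attack. They consider recommenders that are linear mixtures over raters. If a fraction $f$ of the raters is fake, they bound the total Kullback–Leibler distortion by $\log(1/(1-f))$. The underlying fact is that a Bayesian mixture dominates each of its sub-mixtures. For log loss, our algorithm reduces to a Bayesian mixture over panels and our damage bound reduces to this classical fact. Our contribution is to obtain the same dominance, deterministically, for quadratic and other losses.

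Yu *et al.* [18] and Christiano [3] bound loss or regret in the presence of dishonest users in other models. Christiano starts from a reduction with one expert per subset of users. Several algorithms achieve constant or very small regret to one designated benchmark [4, 7, 12], and Koolen [8] studies trade-offs among regrets to different experts. We need very small regret to many benchmarks at once, each of which is a run of our own algorithm.

We use mixability and exponential weights from Vovk's Aggregating Algorithm [14]; see also [5]. Measuring an expert's weight against the learner's realized loss is familiar from defensive forecasting [16]. To our knowledge, the reserve rule and its monotonicity (Lemmas 2 and 3) are new. Lemma 8 is a rating-model version of the known optimality of the Aggregating Algorithm's constants (see Watkins's theorem in [15]). We prove it by the standard mutual-information argument [9].

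## 2. THE RECOMMENDING PROCESS

A single target considers items $t=1,2,\ldots$. Before item $t$, identities may enter ratings of any form. The system then issues a prediction $p_t$ from an interval $\mathcal X\subseteq[0,1]$, and the target reveals a label $l_t\in\{0,1\}$. We make no probabilistic assumption about ratings or labels.

The underlying *recommender* is any function that maps the item, the past labels and a time-ordered list of ratings to a point of $\mathcal X$. For a set $A$ of identities, $q_t(A)$ denotes its output when the list contains only the ratings entered so far by members of $A$. Thus $q_t(\emptyset)$ is the default prediction, and identities outside $A$ have no effect on $q_t(A)$.

An *overlay* chooses $p_t$ using the ratings, the past labels and the recommender. Fix all the ratings and labels. For a finite set $S$ of identities, *run $S$* is the execution of the overlay in which only the ratings of $S$ are present. We write $p_t^S$ for its predictions.

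### 2.1 Measuring Error: Losses and Merging

A prediction $q$ costs $L(l,q)$. We assume throughout that $L$ is finite and continuous on $\mathcal X$, that $L(0,\cdot)$ is strictly increasing, and that $L(1,\cdot)$ is strictly decreasing. The main example is the quadratic loss $(l-q)^2$ on $[0,1]$. Logarithms are natural. Define

$$\mathrm{Loss}_T(S)=\sum_{t\le T}L(l_t,p^S_t),\qquad \mathrm{Rec}_T(A)=\sum_{t\le T}L(l_t,q_t(A)).$$

Let $\eta>0$ and $\varphi\ge0$. We call $L$ *$(\eta,\varphi)$-mergeable* if for all $p,q\in\mathcal X$ and $\theta\in[0,1]$ there is $p'\in\mathcal X$ with

$$e^{-\eta L(l,p')}\ \ge\ (1-\theta)\,e^{-\eta L(l,p)}+\theta\, e^{-\varphi}e^{-\eta L(l,q)}\qquad(l=0,1).\tag{1}$$

The case $\varphi=0$ is $\eta$-mixability. Parts (a) and (b) of the next lemma are classical [14, 5], and part (c) uses an inequality from [2].

**Lemma 1.** *(a) The quadratic loss is $(2,0)$-mergeable. (b) The log loss on $(0,1)$ is $(1,0)$-mergeable. (c) A loss that is convex in $q$ and takes values in $[0,1]$ is $(\eta,\eta^2)$-mergeable for $0<\eta\le\frac12$.*

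*Proof.* (a) The curve $(u,w)=(e^{-2q^2},e^{-2(1-q)^2})$ has slope $dw/du=-\frac{1-q}{q}e^{4q-2}$. The derivative in $q$ of $\log|dw/du|$ is $4-\frac1{q(1-q)}$, which is negative except at $q=\frac12$. Since $u$ decreases with $q$, the curve is the graph of a strictly concave function. Take $p'$ to give the point of the curve vertically above the relevant point of the chord.

(b) Take $p'=(1-\theta)p+\theta q$.

(c) Take the same $p'$, and let $z=\eta[L(l,p)-L(l,q)]$, so that $|z|\le\eta$. By convexity,

$$e^{-\eta L(l,p')}\ge e^{-\eta L(l,p)}e^{\theta z}\ge e^{-\eta L(l,p)}\,[1-\theta+\theta(1+z)].$$

Now use $1+z\ge e^{z-z^2}\ge e^{z-\eta^2}$, which is valid because $|z|\le\eta\le\frac12$. □

## 3. THE PANEL LIMITER ALGORITHM

Fix an $(\eta,\varphi)$-mergeable loss. Each identity $j$ has a *damage budget* $d_j>0$, the same in every run. Put

$$\varepsilon_j=e^{\eta d_j}-1,\qquad r_j=-\tfrac1\eta\log\left(1-e^{-\eta d_j}\right)=d_j-\tfrac1\eta\log\varepsilon_j .$$

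We write $d(A)$ and $r(A)$ for sums over $j\in A$. The choice $d_j=e^{-\lambda}$ corresponds to the initial reputation in [10].

Fix also a cap $k\in\{1,2,\ldots,\infty\}$. A *panel* is a set of at most $k$ identities, and $R_A$ is the balance of panel $A$. The balance $R_\emptyset$ is the reserve. For the current item $t$, define

$$v_l(q)=\exp\big(\eta[L(l,q_t(\emptyset))-L(l,q)]\big),\qquad \psi(q)=v_1(q)-v_0(q).$$

One can think of $v_l(q)$ as the return on a unit staked on $q$ when the label is $l$. The default prediction always returns 1. The function $\psi$ is continuous and strictly increasing, and $\psi(q_t(\emptyset))=0$.

> **PanelLimiter**
>
> 1. Set $V=\emptyset$ and $R_\emptyset=1$.
> 2. For each item $t$:
>
>    a. Admit each new identity $j$, in order of first rating. To do so, compute $\varepsilon_jR_A$ for every panel $A\subseteq V$. Then deposit each amount in a new account $A\cup\{j\}$ if $|A|<k$, and in the reserve otherwise. Add $j$ to $V$.
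>
>    b. Let $W=\sum_A R_A$. Predict the $p_t$ that solves
>    $$W\psi(p_t)=e^{-\varphi}\sum_{A\ne\emptyset}R_A\,\psi(q_t(A)).$$
>
>    c. On seeing the label $l$, set $R_A\leftarrow e^{-\varphi}R_A\,v_l(q_t(A))$ for each $A\neq\emptyset$.
>
>    d. Set $R_\emptyset\leftarrow W v_l(p_t)-\sum_{A\ne\emptyset}R_A$, using $W$ from step b and the balances from step c.

*Figure 1: The Panel Limiter. Sums range over panels contained in $V$.*

Suppose the balances are nonnegative and $W>0$, as we verify below. After division by $W$, the right side in step b is a convex combination of values of $\psi$, one of which is $0$. So $p_t$ exists and is unique. We assume exact real arithmetic.

The algorithm need not know how many raters or sybils there will be. With $N$ admitted identities, it makes $\sum_{i\le k}\binom Ni$ calls per item.

## 4. STRATEGIC PROPERTIES

We first specify how damage is measured. We then prove two monotonicity lemmas, from which the damage bound follows.

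**Assumptions:** The attacker controls a set $K\subseteq S$ and chooses its ratings and their timing arbitrarily. When we delete $K$, the items, the labels and the remaining ratings stay as they were. This fits the information model of [10], in which an honest rating reports a private signal and the recommender combines it with earlier ratings. The recommender may amplify fake ratings in any way.

**True impact of a set of raters:** Define

$$\Delta_K=\mathrm{Loss}_T(S\setminus K)-\mathrm{Loss}_T(S).$$

The *true damage* is $-\Delta_K$. It includes the effects of $K$ on the interpretation of other ratings, on other raters' standing, and on later items.

**Observation:** Admitting $j$ multiplies the total balance by $1+\varepsilon_j=e^{\eta d_j}$, and steps c and d together multiply it by $v_l(p_t)$. Hence, if $V$ is the set admitted in run $S$, the total after $T$ items is

$$W^S=\exp\big(\eta\,[\,d(V)+\mathrm{Rec}_T(\emptyset)-\mathrm{Loss}_T(S)\,]\big).\tag{2}$$

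The usual analysis of exponential weights gives only an inequality here. We need equality, because we must bound the loss of the unattacked run from below.

**Lemma 2.** *(Monotone reserve) Fix an item and the predictions $q_t(A)$. Let $R$ be any nonnegative vector of balances at step b, with $R_\emptyset>0$. The reserve computed in step d does not depend on the label. Its value $C(R)$ is nondecreasing in every coordinate of $R$, and $C(R)\ge R_\emptyset$.*

*Proof.* Let $X_l=e^{-\varphi}\sum_{A\ne\emptyset}R_Av_l(q_t(A))$. The equation in step b says that

$$Wv_1(p_t)-X_1=Wv_0(p_t)-X_0 .$$

The two sides are the new reserves under the two labels, which proves the first claim. As a function of the prediction, the left side increases and the right side decreases. Therefore

$$C(R)=\max_{p\in\mathcal X}\ \min_{l\in\{0,1\}}\ [\,Wv_l(p)-X_l\,].\tag{3}$$

Now add $m>0$ to one coordinate $R_A$. Apply (1) with $p=p_t$, $q=q_t(A)$ and $\theta=m/(W+m)$, and multiply by $(W+m)e^{\eta L(l,q_t(\emptyset))}$. This gives a prediction $p'$ with

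$$(W+m)\,v_l(p')\ \ge\ Wv_l(p_t)+m\,e^{-\varphi}v_l(q_t(A))\qquad(l=0,1).$$

The last term is exactly the increase in $X_l$ if $A\ne\emptyset$. If $A=\emptyset$, then $X_l$ does not increase at all. In either case $p'$ achieves at least $C(R)$ in (3) for the enlarged vector, so $C$ is nondecreasing.

Finally, if every balance other than the reserve is zero, then $p_t=q_t(\emptyset)$ and the new reserve equals $R_\emptyset$. Monotonicity then gives $C(R)\ge R_\emptyset$ in general. □

By induction, the reserve is always at least 1 and all other open accounts are positive. The algorithm is thus well defined.

**Lemma 3.** *(Comparison) Let $H\subseteq S$, and count unopened accounts as zero. After every step, the balances in runs $S$ and $H$ satisfy $R^S_A\ge R^H_A$ for every panel $A$.*

*Proof.* The balances start out equal, and we proceed by induction. For $A\subseteq H$, both runs obtain the same $q_t(A)$. In particular they have the same default, and so the same functions $v_l$ and $\psi$.

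When $j\in H$ is admitted, both balance vectors undergo the same linear map, which has nonnegative coefficients. When $j\notin H$ is admitted, run $H$ is unchanged and no balance in run $S$ decreases.

In step c, the balance of a nonempty $A\subseteq H$ is multiplied by the same positive factor in both runs. For $A\not\subseteq H$, the balance in run $H$ remains zero.

For step d, note that accounts with zero balance affect neither the prediction nor the reserve. The two new reserves are therefore $C(R^S)$ and $C(R^H)$ for the same function $C$, evaluated at the balances of step b. By Lemma 2, $C(R^S)\ge C(R^H)$. □

Let $\beta_K<1$ be the fraction of the total balance in run $S$ that is held, after $T$ items, by panels meeting $K$. We define the *reputation* of $K$ as

$$\rho_K=-\tfrac1\eta\log(1-\beta_K)\ \ge\ 0.$$

We can now prove the main result.

**Theorem 4.** *(Limited True Damage) Run the Panel Limiter with any $(\eta,\varphi)$-mergeable loss, any cap $k$ and any recommender. For all ratings and labels, all $K\subseteq S$ and all $T$,*

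$$\Delta_K\ \ge\ \rho_K-d(K)\ \ge\ -d(K).$$

*In particular, with $d_j=e^{-\lambda}$, any $n$ sybils do true damage at most $ne^{-\lambda}$.*

*Proof.* Let $H=S\setminus K$. By Lemma 3,

$$W^H\le\sum_{A\subseteq H}R^S_A=(1-\beta_K)W^S.$$

Run $H$ has admitted the set $V\setminus K$. Substituting (2) for both totals and taking logarithms gives

$$d(V\setminus K)-\mathrm{Loss}_T(H)\ \le\ -\rho_K+d(V)-\mathrm{Loss}_T(S).$$

Hence $\Delta_K\ge\rho_K-d(V\cap K)\ge\rho_K-d(K)$. □

This has the form of Theorem 4 of [10], with true impact in place of myopic impact. Its first inequality says that a coalition can gain reputation beyond its budget only by making the target better off than he would have been without it.

**Remark:** An attack might also persuade a set $M$ of honest people to enter different ratings. Applying the theorem to $K\cup M$ shows that the outcome is at most $d(K\cup M)$ worse than if neither $K$ nor $M$ had rated.

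**Remark:** If identities carry fixed serial numbers $j=1,2,\ldots$, the budgets $d_j=c/(j(j+1))$ hold *any* number of sybils to damage $c$. This comparison keeps the serial numbers fixed, so it does not charge the attacker for occupying small ones.

### 4.1 Failure of the Standard Algorithms

We now verify the two examples from the introduction. Both use quadratic loss.

**Proposition 5.** *With a recommender that averages ratings, one sybil can do true damage $T/16-O(\lambda+1)$ to the Influence Limiter while having zero myopic impact.*

*Proof.* The Influence Limiter gives a rater with reputation $R$ the weight $\beta=\min(1,R)$, starting from $R=e^{-\lambda}$. When she rates, it moves the current prediction $p$ a fraction $\beta$ of the way to the recommender's output $q$. It later adds $\beta[L(l,p)-L(l,q)]$ to $R$.

Let the default be $\frac12$, and let one honest rater always rate $l_t$. When she is alone, her reputation grows by a factor $\frac54$ per item until it reaches 1, after which the loss is zero. The total loss is $O(\lambda+1)$.

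Now let a sybil rate $\frac12$ first on every item. Her own rating does not move the prediction. But the final prediction lies in $[\frac14,\frac34]$, so each item costs at least $\frac1{16}$. □

The Aggregating Algorithm over all subsets of $S$ uses probabilities $\pi_A\propto\varepsilon^{|A|}e^{-2\,\mathrm{Rec}_{t-1}(A)}$. A *substitution function* maps the resulting distribution of predictions to some $p$ that satisfies

$$e^{-2L(l,p)}\ge\sum_A\pi_Ae^{-2L(l,q_t(A))}\qquad(l=0,1).$$

**Proposition 6.** *For every $\varepsilon>0$ and every substitution function, there is an instance on which one identity does true damage $\Omega(T)$ to this algorithm.*

*Proof.* Let $q_t(\{1\})=1$, and let $q_t(A)=0$ for all other $A$. The prediction is then a function $f(z)$ of the odds $z=\pi_{\{1\}}/(1-\pi_{\{1\}})$, and

$$e^{-2L(1,f(z))}\ge\frac{z+e^{-2}}{1+z},\qquad e^{-2L(0,f(z))}\ge\frac{1+e^{-2}z}{1+z}.\tag{4}$$

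The labels $1,0$ take the odds from $z$ to $e^2z$ and back, at a cost of $G(z)=L(1,f(z))+L(0,f(e^2z))$. Multiplying the two relevant inequalities in (4) gives $G(z)\le1$.

By the strict concavity in Lemma 1(a), at least one inequality in (4) is strict at $z=e^2\varepsilon$. Hence $G(z_0)<1$ for $z_0=\varepsilon$ or for $z_0=e^2\varepsilon$. Use the labels $1,0,1,0,\ldots$, preceded by an extra $1$ in the second case.

With $m$ identities besides identity 1, each period starts at odds $z_m=z_0/((1+\varepsilon)^{m+1}-\varepsilon)$. These odds tend to $0$ as $m$ grows. The second inequality in (4) forces $f(z)\to0$ as $z\to0$, so $G(z_m)\to1$. Therefore $G(z_{m+1})>G(z_m)$ for some $m$, and the last identity added costs this fixed difference in every period. □

## 5. BOUNDING THE INFORMATION LOSS

A damage bound is useful only if the overlay still benefits from ratings. We define the *information loss* on a set $H$ as $\mathrm{Loss}_T(H)-\mathrm{Rec}_T(H)$, the cost of using the overlay instead of trusting $H$ outright. In the stochastic model of [10], its expectation is the sum over raters of their total informativeness minus their expected impact. This is the quantity that Theorem 7 of [10] controls.

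### 5.1 The Upper Bound

**Theorem 7.** *(Information loss) In the setting of Theorem 4, every $H\subseteq S$ with $|H|\le k$ satisfies*

$$\mathrm{Loss}_T(S)-\mathrm{Rec}_T(H)\ \le\ r(H)+d(S\setminus H)+\varphi T/\eta .$$

*Proof.* Let $H_t$ be the part of $H$ admitted by item $t$, so that $q_t(H)=q_t(H_t)$. We claim that after item $t$,

$$R_{H_t}\ \ge\ \Big(\prod_{j\in H_t}\varepsilon_j\Big)\exp\big(\eta[\mathrm{Rec}_t(\emptyset)-\mathrm{Rec}_t(H)]-\varphi t\big).$$

While $H_t$ is empty, the right side is at most 1 and the reserve is at least 1. When $j\in H$ is admitted, the enlarged panel starts with $\varepsilon_j$ times the balance of the previous one; the cap allows this because $|H|\le k$. Other admissions do not decrease the balance. Once $H_t$ is nonempty, step c multiplies it by $e^{-\varphi}v_{l_t}(q_t(H))$, which is the factor by which the exponential changes. This proves the claim.

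Combining the claim with $R_{H_T}\le W^S$ and (2) gives

$$\mathrm{Loss}_T(S)-\mathrm{Rec}_T(H)\ \le\ d(V)-\tfrac1\eta\sum_{j\in H_T}\log\varepsilon_j+\varphi T/\eta .$$

The right side equals $r(H_T)+d(V\setminus H)+\varphi T/\eta$, which is at most the stated bound. □

For quadratic loss with $k=\infty$ and $d_j=e^{-\lambda}$, the information loss per rater is therefore at most

$$r_j=\tfrac12\log\Big(1+\frac1{e^{2d_j}-1}\Big)\le\tfrac12\log\big(1+e^\lambda/2\big).$$

This is at most $\lambda/2$ when $\lambda\ge\log2$. The corresponding bound in [10] is $2\lambda+2\log(Th-2\lambda)$ for a rater of informativeness $h$.

For a convex loss with values in $[0,1]$ and a known horizon $T\ge9$, take $\eta=\sqrt{(\log T)/T}$ and $\varphi=\eta^2$. With fixed budgets, the information loss is $O(\sqrt{T\log T})$ per rater, while the damage bound remains $d(K)$.

**Remark:** Suppose labels arrive late, at times that do not depend on the ratings, with at most $D$ items awaiting labels at once. Following [17, 6], run $D$ copies with budgets $d_j/D$, and give each item to the first idle copy. Summing Theorems 4 and 7 over the copies bounds the damage by $d(K)$. For $\varphi=0$ and $k=\infty$, it bounds the information loss per rater by $-\frac D\eta\log(1-e^{-\eta d_j/D})$.

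### 5.2 The Exact Price in Information

For the rest of this section the loss is quadratic. Overlays may be randomized, and their guarantees are then in expectation over their own coins. A *guarantee* is a bound that holds for all recommenders, ratings, labels and horizons.

**Lemma 8.** *Fix a finite set $S$. If an overlay guarantees $\mathrm{Loss}_T(S)-\mathrm{Rec}_T(A)\le b(A)$ for every $A\subseteq S$, then $Z=\sum_{A\subseteq S}e^{-2b(A)}\le1$.*

*Proof.* Fix $\gamma\in(0,\frac12)$. Let each $j\in S$ rate item $t$ with an independent uniform sign $x_{jt}$. Set

$$q_t(\emptyset)=\tfrac12,\qquad q_t(A)=\tfrac12+\gamma\prod_{j\in A}x_{jt}\quad(A\ne\emptyset).$$

Independently of the ratings, draw a set $\mathbf A$ with probabilities $\mu_A=e^{-2b(A)}/Z$. Given $\mathbf A$ and the ratings, draw the labels independently with means $q_t(\mathbf A)$. Thus the raters in $\mathbf A$ are jointly informative, and the others guess at random.

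Let $\bar q_t$ be the conditional mean of $q_t(\mathbf A)$ given the ratings through item $t$ and the earlier labels. The overlay's prediction depends only on these data and its own coins, so

$$E\big[(l_t-p_t)^2-(l_t-q_t(\mathbf A))^2\big]=E\big[(p_t-q_t(\mathbf A))^2\big]\ge E\big[(\bar q_t-q_t(\mathbf A))^2\big].$$

The binary relative entropy $\mathrm{KL}(q\|u)$ has second derivative $1/(q(1-q))$ in $q$. By Taylor's theorem, $\mathrm{KL}(q\|u)\le2(q-u)^2/(1-4\gamma^2)$ for $q,u\in[\frac12-\gamma,\frac12+\gamma]$. Averaging the guarantee therefore gives

$$2\sum_A\mu_Ab(A)\ \ge\ (1-4\gamma^2)\sum_{t\le T}E\big[\mathrm{KL}(q_t(\mathbf A)\|\bar q_t)\big].$$

Each item's ratings are independent of $\mathbf A$ and of the past. By the chain rule, the last sum is thus the mutual information between $\mathbf A$ and the ratings and labels of the first $T$ items.

Given $\mathbf A$, these data are i.i.d. across items, and distinct values of $\mathbf A$ give distinct distributions. By the law of large numbers and Fano's inequality, the mutual information tends to the entropy of $\mu$ as $T\to\infty$. That entropy is $2\sum_A\mu_Ab(A)+\log Z$. Letting $\gamma\to0$ gives $\log Z\le0$. □

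**Theorem 9.** *(Exact trade-off) For quadratic loss:*

*(a) Let $d_j$ and $s_j$ be positive. Some overlay guarantees true damage at most $d(K)$ and information loss at most $\sum_{j\in H}s_j$, for all finite $K$ and $H$, if and only if*

$$e^{-2d_j}+e^{-2s_j}\le1\quad\text{for every }j.$$

*(b) Let $n\ge1$ and $c>0$. Suppose an overlay, for populations of every size, guarantees true damage at most $c$ whenever $|K|\le n$, and information loss at most $s|H|+b_0$ for constants $s$ and $b_0$. Then*

$$s\ \ge\ -\tfrac12\log\big(1-e^{-2c/n}\big)=\tfrac12\log\frac n{2c}+O(c/n).$$

*The Panel Limiter with $k=\infty$ and $d_j=c/n$ attains this value with $b_0=0$.*

*Proof.* Both upper bounds follow from Theorems 4 and 7 with $\eta=2$ and $\varphi=0$.

For necessity in (a), apply Lemma 8 to $S=\{j\}$, with $b(\emptyset)=d_j$ and $b(\{j\})=s_j$.

For (b), let $|S|=N$ and $A\subseteq S$. Delete $S\setminus A$ in batches of at most $n$ identities, applying the damage guarantee to each batch. Then apply the information guarantee to $A$. This yields

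$$\mathrm{Loss}_T(S)-\mathrm{Rec}_T(A)\le c+\tfrac cn|S\setminus A|+s|A|+b_0 .$$

By Lemma 8, $(e^{-2c/n}+e^{-2s})^N\le e^{2(c+b_0)}$. This holds for every $N$, so $e^{-2c/n}+e^{-2s}\le1$. □

**Remark:** For $k=\infty$, the bounds $b(A)=r(A)+d(S\setminus A)$ of Theorem 7 give $Z=\prod_{j\in S}(e^{-2r_j}+e^{-2d_j})=1$. Hence, for every population $S$, none of these $2^{|S|}$ bounds can be lowered without raising another.

### 5.3 The Price in Calls

An overlay is *black-box* if it learns about the recommender only by calling it. A call may submit any list of ratings, real or invented.

**Theorem 10.** *Let $|S|=N\ge1$, and let $F$ be the number of nonempty subsets of $S$ of size at most $k$. Suppose a black-box overlay makes at most $B\ge1$ calls per item in run $S$. If, for quadratic loss, it guarantees $\mathrm{Loss}_T(S)-\mathrm{Rec}_T(H)\le b$ for each of these subsets $H$, where $b\ge0$, then*

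$$B\ \ge\ \frac F{16b+2}.$$

*Proof.* Let every identity give the same constant rating to every item. Draw $H$ uniformly from the $F$ subsets, and draw the labels as independent fair bits. Build both into the recommender as follows. For item $t$, it returns $l_t$ if the set of authors of the submitted ratings is exactly $H$, and $\frac12$ otherwise. Then $\mathrm{Rec}_T(H)=0$.

Consider a dummy execution with the same labels and coins, in which every call returns $\frac12$. Its prediction for item $t$ is independent of $l_t$, so it has expected loss at least $\frac14$.

The dummy execution does not depend on $H$. Conditional on the labels and coins, its at most $tB$ calls through item $t$ all miss $H$ with probability at least $1-tB/F$. In that event the real execution makes the same prediction. Each item $t\le T=\lfloor F/(2B)\rfloor$ therefore has real expected loss at least $\frac18$.

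It follows that $8b\ge T\ge F/(2B)-1$, which is the claim. □

Suppose a black-box overlay guarantees true damage at most $d$ from any *single* identity, and information loss at most $s$ per rater. Deleting identities one at a time shows that it meets the hypothesis of Theorem 10 with $k=\infty$ and $b=N\max(d,s)$. For fixed $d$ and $s$, it therefore needs $\Omega(2^N/N)$ calls per item. The Panel Limiter makes $2^N$.

## 6. CONCLUSION AND FUTURE WORK

For binary labels, the damage bound of the Influence Limiter can be achieved without the myopic assumption. For quadratic loss, it can be achieved at the smallest possible worst-case cost in information. The proof rests on two properties of the accounts: their total records the realized loss exactly, and each of them is monotone in the set of raters.

The main limitation is computation. The full information guarantee takes exponentially many calls, and Theorem 10 rules out a general black-box remedy. Its hard instance is artificial, however, and particular recommenders may allow the sums in Figure 1 to be evaluated quickly.

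We have not proved an analogue of the honest-reporting lemma of [10] for individual raters. With a proper loss, step c shows that an accurate prediction maximizes the expected logarithmic growth of a nonempty panel's balance. A rater belongs to many panels, though, and their interests may differ. None of our bounds depends on raters' incentives.

Two further questions remain. Lemma 2 equalizes the reserve across two labels, and larger label spaces may need a different argument. We have also taken the sequence of labelled items as given, and it would be useful to bound true damage when the predictions determine which items the target sees.
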